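\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\Sm}{\mathbb{S}_m^{\eta}}
\newcommand{\Tm}{\mathbb{T}_m}
\newcommand{\vp}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title[Summing the many-body expansion]{Summing the many-body expansion\\ of uniformly gapped eigenvalue problems}
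\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The many-body expansion approximates the density matrix of a system of $n$ fragments by a linear combination of those of its subsystems with at most $m$ fragments. It is a multipoint approximation whose reference Hamiltonians are far from the target, and its truncations can diverge. We prove that, if the Hamiltonians of all subsystems have bounded body order, are uniformly comparable and share a spectral gap, then explicit weights make the expansion converge exponentially in $m$, uniformly in $n$. No smallness or locality is assumed. For matrices that are additive in the fragments and have spectra in $[-b,-a]\cup[a,b]$, we determine the best worst-case rate exactly, and show that the unweighted expansion can diverge as soon as $a/b<2\sqrt2/3$. We also prove exponential summability for a gapped self-consistent tight-binding model with screened repulsion, and for the orbital expansion of the full configuration interaction energy, in canonical orbitals, when the reference energy is below the first excited level.
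\end{abstract}

\maketitle

\section{Introduction}

Many eigenvalue problems of quantum physics are assembled from pieces. Take a self-adjoint operator $H^0$ and potentials $V_1,\dots,V_n$, which model atoms or molecules and which we call fragments. Each subset $S$ of $[n]:=\{1,\dots,n\}$ defines a Hamiltonian
\begin{align}\label{eq:additive}
H_S:=H^0+G_S,\qquad G_S:=\sum_{i\in S}V_i,
\end{align}
and a density matrix $P_S$, the spectral projection of $H_S$ below the Fermi level. One wants $P_{[n]}$, but one can only afford to solve subsystems with few fragments.

Motivated by the observations of~\cite{PMD}, Dusson, Garrigue and Stamm~\cite{DGS} asked when the density matrix $P(G)$ of $H^0+G$ is close to a linear combination of known ones,
\begin{align}\label{eq:multipoint}
P(G)\simeq\sum_j\alpha_jP(G_j).
\end{align}
Their multipoint resolvent formula justifies~\eqref{eq:multipoint} and corrects it to any order. It requires the $G_j$ to be close to each other, $G$ to be close to their affine hull, and the eigenvalue to remain isolated on their convex hull.

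Chemists have long used an approximation of the form~\eqref{eq:multipoint} far outside this regime. It is the many-body expansion, also called the vacuum cluster expansion, see~\cite{HMS,Herbert} for energies and~\cite{Martinez} for density matrices. At second order it reads
\begin{align*}
P_{[n]}\simeq\sum_{i<j}P_{\{i,j\}}-(n-2)\sum_iP_{\{i\}}+\binom{n-1}{2}P_\emptyset .
\end{align*}
The expansion is exact at order $n$, so the real question is whether it converges in the order $m$ uniformly in $n$. Numerically it often converges slowly or oscillates with growing amplitude~\cite{Hermann,BH}. This leaves open whether the solutions of the small subsystems determine that of the large system at all, and to what accuracy.

We answer these questions when all subsystems share a spectral gap.
\begin{itemize}
\item If the $H_S$ are uniformly comparable as quadratic forms, multiplying the $k$-body term by an explicit weight $w_{m,k}$ gives an error $O(r^m)$ with $r<1$, uniformly in $n$ (Theorem~\ref{thm:main}). The weights depend only on the constants in the assumptions.
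\item For matrices of the form~\eqref{eq:additive} with spectra in $[-b,-a]\cup[a,b]$, the best worst-case rate is the elliptic modulus of nome $(b-a)/(b+a)$. No linear combination of the density matrices, and no continuous function of the energies, does better (Theorem~\ref{thm:optimal}). This rate is exponentially close to $1$ for small gaps.
\item Exponential summability persists in two interacting models: a gapped self-consistent tight-binding model with screened repulsion (Theorem~\ref{thm:scf}), and the orbital expansion for a fixed molecule, with canonical orbitals and a good enough reference space (Corollary~\ref{cor:fci}).
\end{itemize}

The closest earlier work is that of Thomas, Chen and Ortner~\cite{TCO}. They discuss the shortcomings of the vacuum cluster expansion, and prove that tight-binding observables have other body-ordered approximations which converge exponentially. Those are polynomials in the Hamiltonian, not combinations of solutions of subsystems, and they are the first ingredient of our proof. Nearsightedness~\cite{PK} recovers a local quantity from one subsystem, but it needs locality and gives the rate $\exp(-cm^{1/D})$ in dimension $D$. Recent error bounds for approximation from known eigenvectors~\cite{GS,HN,DML} assume a gap on a continuum of parameters containing the references and the target, which fails as soon as adding a fragment adds electrons. Resummation of cluster expansions is an established numerical practice~\cite{RBS}, but we know of no previous proof of summability for this problem outside weak coupling, nor of any optimal rate.

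Several of our tools are classical. Averaging over random subsets is a form of the symmetrization of Minsky and Papert~\cite{MP}, and regularity in a Bernoulli parameter was studied in homogenization by Duerinckx and Gloria~\cite{DG}. For summation by a change of variable, see~\cite{Barvinok,Trefethen}. The extremal weights on the disc and the two-point argument for lower bounds come from optimal recovery~\cite{MR}.

The plan of the article is the following. Section~\ref{sec:setting} fixes the setting and recalls the standard expansion. Section~\ref{sec:main} states the summation formula, Section~\ref{sec:optimal} gives the optimal rate, and Section~\ref{sec:interacting} treats interacting electrons. The proofs are collected in Section~\ref{sec:proofs}.

\section{Mathematical setting}\label{sec:setting}

\subsection{Body order}

Let $F=(F_S)_{S\subset[n]}$ take values in a complex Banach space, and write $\|F\|_\infty:=\max_S\|F_S\|$. Its increments are
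\begin{align}\label{eq:mobius}
\Delta_TF:=\sum_{S\subset T}(-1)^{|T|-|S|}F_S,\qquad\text{so that}\qquad F_S=\sum_{T\subset S}\Delta_TF .
\end{align}
We say that $F$ has \emph{body order} at most $j$ if $\Delta_TF=0$ for $|T|>j$. Equivalently, $F_S$ is a polynomial of degree at most $j$ in the indicators $\mathbf 1_{i\in S}$. Body orders therefore add under products.

\subsection{Hamiltonians and gap assumption}

Let $H^0\ge0$ be self-adjoint on a Hilbert space $\cH$. For each $S$, let $H_S$ be the self-adjoint operator associated with a closed form on the form domain of $H^0$.

\begin{assumption}\label{as:main}
There are an integer $d\ge1$ and numbers $\kappa\ge1$ and $0<a<\mu$ such that
\begin{enumerate}
\item[(i)] $S\mapsto H_S$ has body order at most $d$, in the sense of forms;
\item[(ii)] $\kappa^{-1}H^0\le H_S\le\kappa H^0$ for every $S$;
\item[(iii)] $\sigma(H_S)\cap(\mu-a,\mu+a)=\emptyset$ for every $S$.
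\end{enumerate}
\end{assumption}

The additive case~\eqref{eq:additive} has $d=1$, and hopping terms between fragments have $d=2$. As an example for (ii), take a periodic cube $\Omega\subset\R^3$ of side at least $1$, and suppose that $\sum_i|V_i|$ is uniformly bounded in $L^2$ on unit balls. This allows Coulomb singularities and integrable tails. Then $\sum_i|V_i|\le-\frac12\Delta+c$ with $c$ independent of $n$ and $\Omega$, so (ii) holds with $H^0=-\Delta+2c$ and $\kappa=2$.

Condition (iii) describes, for instance, an assembly of closed-shell molecules. It concerns only the $2^n$ subsystems, and the gap may close inside their convex hull.

\subsection{Density matrices and norms}

We define $P_S:=\mathbf 1_{(-\infty,\mu)}(H_S)$. Its rank may depend on $S$ and may be infinite. With $A:=H^0+\mu$, we use the energy norm of~\cite{DGS},
\begin{align*}
\|X\|_e:=\|A^{1/2}XA^{1/2}\| .
\end{align*}

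\subsection{Standard many-body expansion}

The $k$-body term of $F$ and the truncated expansion are
\begin{align*}
F^{(k)}:=\sum_{|T|=k}\Delta_TF,\qquad \Tm F:=\sum_{k=0}^mF^{(k)} .
\end{align*}
We have $\Tm F=F_{[n]}$ whenever $F$ has body order at most $m$. For $m\ge1$, the coefficients of $\Tm$ thus satisfy $\sum_S\alpha_S=1$ and $\sum_S\alpha_SG_S=G_{[n]}$. In the terms of~\cite{DGS}, $\Tm P$ is a zeroth-order multipoint approximation in which two of the three smallness parameters vanish. The third one, which measures the weighted spread of the $G_S$, is not small.

\section{Main result}\label{sec:main}

\subsection{The weights}

For $\eta>0$ we introduce the ellipse and the number
\begin{align}\label{eq:r}
\cE_\eta:=\{p\in\C:\ |p|+|1-p|<\cosh\eta\},\qquad
r(\eta):=\prod_{j\ge0}\tanh^4\frac{(2j+1)\pi^2}{4\eta}\in(0,1).
\end{align}
By Jacobi's product formulas, $r(\eta)$ is the elliptic modulus of nome $e^{-2\eta}$. There is a conformal bijection $\Psi$ from the unit disc onto $\cE_\eta$ with $\Psi(0)=0$ and $\Psi(r(\eta))=1$, whose inverse is given in Lemma~\ref{lem:map}. Write $r=r(\eta)$ and $\Psi(\xi)^k=\sum_{j\ge k}\psi_{k,j}\xi^j$. We define
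\begin{align}\label{eq:weights}
w_{m,k}:=\sum_{j=k}^m\big(r^j-r^{2m+2-j}\big)\psi_{k,j},\qquad
\Sm F:=\sum_{k=0}^mw_{m,k}F^{(k)} .
\end{align}
This is a multipoint formula which uses the same data as $\Tm F$:
\begin{align*}
\Sm F=\sum_{|S|\le m}\alpha_SF_S,\qquad
\alpha_S=\sum_{k=|S|}^m(-1)^{k-|S|}\binom{n-|S|}{k-|S|}w_{m,k}.
\end{align*}

\subsection{Main result}

\begin{theorem}[Summation of the many-body expansion]\label{thm:main}
Let Assumption~\ref{as:main} hold, set $\gamma:=a/(2\mu+a)$, and take $0<\eta<\eta_0:=d^{-1}\artanh(\gamma/\kappa^2)$. There is $C$, depending only on $d,\kappa,\gamma,\eta$, such that for all $n$ and $m$,
\begin{align}\label{eq:main}
\boxed{\ \Big\|P_{[n]}-\sum_{k=0}^mw_{m,k}P^{(k)}\Big\|_e\le C\mu\,r(\eta)^{m+1}.\ }
\end{align}
If moreover $\Tr A^{-s}<\infty$ for an integer $s\ge1$, the energies $E_S:=\Tr(H_SP_S)$ satisfy
\begin{align}\label{eq:energy}
|E_{[n]}-\Sm E|\le\mu\,(C\mu)^s\,\Tr(A^{-s})\,r(\eta)^{m+1}.
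\end{align}
\end{theorem}

We prove this in Section~\ref{sub:proof_main}.

\begin{remark}[Extensivity]
In the Schr\"odinger example above, $\Tr A^{-2}=O(|\Omega|)$, so~\eqref{eq:energy} bounds the error per unit volume. Since $w_{m,k}$ does not depend on $n$, the summed binding energy $\Sm(E-E_\emptyset)$ is additive over non-interacting systems.
\end{remark}

\begin{remark}[The multipoint resolvent formula]
The proof also gives the bound $O(r^m)$ for the resolvents $(z-H_S)^{-1}$ with $|z|=\mu$. The formula of~\cite{DGS} inverts $(z-H_{[n]})\mathbb L_z$, where $\mathbb L_z$ is the normalized linear combination of the known resolvents. With our coefficients, whose sum is $1-r^{2m+2}$, this operator is $1+O(r^m)$ after conjugation by $A^{1/2}$. Its Neumann series therefore converges for all $m$ above a threshold independent of $n$.
\end{remark}

\subsection{A general summation principle}

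The mechanism is not specific to spectral projections. We measure how well $F$ is approximated at low body order by
\begin{align*}
N_\eta(F):=\inf\Big\{\sum_{j\ge0}e^{\eta j}\|Q_j\|_\infty\ :\ F=\sum_{j\ge0}Q_j,\ Q_j\text{ of body order at most }j\Big\}.
\end{align*}
Regrouping terms shows that $N_\eta$ is countably subadditive. It is also submultiplicative: for a bounded multilinear map $\Phi$ applied at each $S$,
\begin{align}\label{eq:product}
N_\eta\big(\Phi(F^1,\dots,F^s)\big)\le\|\Phi\|\,N_\eta(F^1)\cdots N_\eta(F^s).
\end{align}

\begin{proposition}[Summation principle]\label{prop:principle}
For all $F$, $\eta$, $n$ and $m$,
\begin{align*}
\|F_{[n]}-\Sm F\|\le N_\eta(F)\,r(\eta)^{m+1}.
\end{align*}
\end{proposition}

The $Q_j$ need not be known, since $\Sm$ only uses the values of $F$ on small sets. The estimate also does not involve $\sum_S|\alpha_S|$, which grows like $n^m$.

\begin{remark}[Converse]
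The proposition applies to every subsystem $S$, and the approximation $\sum_{T\subset S,\,|T|\le m}w_{m,|T|}\Delta_TF$ has body order at most $m$ in $S$. Conversely, by telescoping, approximations of body order $m$ with uniform error $Ce^{-cm}$ bound $N_\eta(F)$ for $\eta<c$. Hence the many-body expansion is exponentially summable, uniformly over subsystems, if and only if some body-ordered approximation converges uniformly and exponentially.
\end{remark}

\begin{remark}[Positive temperature]
Suppose that $H_S$ has body order at most $d$ and $\|H_S\|\le b$. The Chebyshev series of a Fermi--Dirac function $f$ converges geometrically on $[-b,b]$, so $N_\eta(f(H))$ is bounded uniformly in $n$ for small $\eta$. No gap is needed in this case.
\end{remark}

\section{The optimal rate}\label{sec:optimal}

\subsection{Matching upper and lower bounds}

Fix $0<a<b$. Let $\fH_n$ be the set of families $H_S=H^0+\sum_{i\in S}V_i$ of Hermitian matrices, of any finite size, such that
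\begin{align*}
\sigma(H_S)\subset[-b,-a]\cup[a,b]\qquad\text{for all }S\subset[n].
\end{align*}
For these families the Fermi level is $0$ and $H^0$ has no sign. We write $P_S:=\mathbf 1_{(-\infty,0)}(H_S)$ and $e_S:=\tr(H_SP_S)$, where $\tr$ is the trace divided by the dimension. Finally,
\begin{align*}
\tau:=\sqrt{b^2-a^2},\qquad\eta_*:=\artanh(a/b),\qquad r_*:=r(\eta_*).
\end{align*}

\begin{theorem}[Optimal rate]\label{thm:optimal}
There are $c,C>0$, depending only on $a$ and $b$, such that the following holds for every $m\ge1$.
\begin{enumerate}
\item[(i)] With $\eta=\frac m{m+1}\eta_*$, for every $n$ and every family in $\fH_n$,
\begin{align*}
\|P_{[n]}-\Sm P\|+|e_{[n]}-\Sm e|\le Cm\,r_*^m .
\end{align*}
\item[(ii)] If $n\ge Cm^2$, some family in $\fH_n$ satisfies
\begin{align*}
\inf_{(\alpha_S)}\Big\|P_{[n]}-\sum_{|S|\le m}\alpha_SP_S\Big\|\ge c\,m^{-3/2}r_*^m .
\end{align*}
\item[(iii)] If $n\ge Cm^2$, then for every continuous function $\Phi$, some family in $\fH_n$ satisfies
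\begin{align*}
\big|e_{[n]}-\Phi\big((e_S)_{|S|\le m}\big)\big|\ge c\,m^{-4}r_*^m .
\end{align*}
\end{enumerate}
\end{theorem}

In (ii) the coefficients may be tuned to the family. Part (iii) covers nonlinear extrapolation, including continuous models fitted to the energies of small clusters. The proof is in Section~\ref{sub:proof_optimal}.

\subsection{Comparison with the standard expansion}

\begin{proposition}[Rate of the standard expansion]\label{prop:plain}
Let $t_m$ be the supremum of $\|P_{[n]}-\Tm P\|$ over all $n$ and all families in $\fH_n$. Then
\begin{align*}
\limsup_{m\to\infty}t_m^{1/m}=\frac{2\tau}{b-\tau},
\end{align*}
and the same holds with $e$ in place of $P$. In particular, $t_m$ decays exponentially if $a/b>2\sqrt2/3$ and is unbounded if $a/b<2\sqrt2/3$.
\end{proposition}

A common gap thus guarantees convergence of the standard expansion only for almost flat bands. Table~\ref{tab:rates} compares the two rates.

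\begin{table}[h]
\centering
\begin{tabular}{|r|c|c|c|c|c|}
\hline
$a/b$ & $0.99$ & $0.95$ & $0.9$ & $0.8$ & $0.6$\\ \hline
Standard expansion, $2\tau/(b-\tau)$ & $0.33$ & $0.91$ & $1.55$ & $3$ & $8$\\ \hline
Summed expansion, $r_*$ & $0.278$ & $0.580$ & $0.755$ & $0.914$ & $0.994$\\ \hline
\end{tabular}
\medskip
\caption{Worst-case error factor per body order.}\label{tab:rates}
\end{table}

\subsection{Small gaps and short-range potentials}

By~\eqref{eq:r}, $1-r_*\sim8e^{-\pi^2b/(2a)}$ as $a/b\to0$. In the worst case, each further digit therefore costs a number of body orders which is exponential in $b/a$. The families which prove this have no spatial structure. For short-range potentials the obstruction can be avoided by grouping the fragments.

\begin{proposition}[Short-range potentials]\label{prop:short}
On $L^2(\R^D)$, let $H_S=-\Delta+V^0+\sum_{i\in S}V_i$, where $V_i$ is supported in the unit ball around $x_i$ and $0\le V^0+\sum_{i\in S}V_i\le B$ for all $S$. Let Assumption~\ref{as:main}(iii) hold with $0<a<\mu\le B$. Tile $\R^D$ by cubes of side $L$, and merge the fragments whose centers lie in the same cube. There is $C=C(D,B)$ such that, if $L\ge C/a$, the standard expansion of $P$ in the merged fragments has error at most $Ca^{-1}2^{-m}$ in operator norm at order $m$.
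\end{proposition}

The proof combines $N_\eta$ with a standard localization of the resolvent, as in~\cite{CFKS}.

\section{Interacting electrons}\label{sec:interacting}

In the two results of this section, $\eta$ is not optimized and may be very small.

\subsection{A self-consistent model}

We consider the reduced Hartree--Fock tight-binding model at zero temperature. Let $\Lambda\subset\Z^D$ be finite. Let $h_S$ be Hermitian matrices on $\ell^2(\Lambda)$, of body order at most $d$, which include the nuclear attraction and the Fermi level. Let $W$ be a real positive semidefinite matrix, and assume that for some $B,\nu>0$,
\begin{align}\label{eq:local}
|h_S(x,y)|+|W(x,y)|\le Be^{-\nu|x-y|}\qquad\text{for all }S,x,y .
\end{align}
We denote by $\rho(X)$ the diagonal of a matrix $X$, and identify vectors with multiplication operators. The self-consistent equations and the energy are
\begin{gather}
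P_S=\mathbf 1_{(-\infty,0)}(h_S+u_S),\qquad u_S=W\rho(P_S),\label{eq:scf}\\
E_S:=\Tr(h_SP_S)+\tfrac12\langle\rho(P_S),W\rho(P_S)\rangle .\nonumber
\end{gather}

\begin{theorem}[Self-consistent model]\label{thm:scf}
Under these assumptions, suppose that for every $S$, \eqref{eq:scf} has a solution with $\sigma(h_S+u_S)\cap(-a,a)=\emptyset$, where $a>0$. There are $\eta,C>0$, depending only on $a,B,\nu,d,D$, such that for all $m$,
\begin{align*}
\|P_{[n]}-\Sm P\|+|\Lambda|^{-1}|E_{[n]}-\Sm E|\le C\,r(\eta)^{m+1}.
\end{align*}
\end{theorem}

The interaction need not be small.

\subsection{Orbital expansion of the configuration interaction energy}

The fragments can also be orbitals, as in the method of Eriksen, Lipparini and Gauss~\cite{ELG}. Let $H$ be the Coulomb Hamiltonian of $N$ electrons with fixed nuclei, and $\lambda_2$ its second min-max level. Fix a scalar product $\langle\cdot,\cdot\rangle_*$ on $H^1(\R^3,\C^2)$ equivalent to the usual one. Take finitely many orbitals in $H^1$ which are orthonormal in $L^2$ and orthogonal for $\langle\cdot,\cdot\rangle_*$. Canonical orbitals are an example, with the shifted Fock form as scalar product.

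We split them into at least $N$ reference orbitals and $n$ additional ones. Let $E_S$ be the lowest energy of $H$ among the antisymmetric wavefunctions built from the reference orbitals and those indexed by $S$. Then $E_{[n]}$ is the full configuration interaction energy.

\begin{corollary}[Orbital expansion]\label{cor:fci}
If $E_\emptyset\le\lambda_2-2a$ with $a>0$, there are $\eta,C>0$, depending only on $H$, $\langle\cdot,\cdot\rangle_*$ and $a$, such that $|E_{[n]}-\Sm E|\le C\,r(\eta)^{m+1}$ for all $m$.
\end{corollary}

The bound is uniform in the size of the basis, but not in the number of electrons.

\section{Proofs}\label{sec:proofs}

\subsection{The summation principle}

We use the variable $p=\sin^2(\vp/2)=(1-\cos\vp)/2$. Since $|p|+|1-p|=\cosh(\operatorname{Im}\vp)$, holomorphic functions on $\cE_\eta$ correspond to even $2\pi$-periodic holomorphic functions on the strip $|\operatorname{Im}\vp|<\eta$.

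\begin{lemma}[The conformal map]\label{lem:map}
The function
\begin{align*}
B_\eta(p):=\prod_{j\in\Z}\tanh^2\frac{\pi(\vp-2\pi j)}{4\eta}
\end{align*}
maps $\cE_\eta$ conformally onto the unit disc. It is nonnegative on $[0,1]$, with $B_\eta(0)=0$ and $B_\eta(1)=r(\eta)$.
\end{lemma}

\begin{proof}
The product converges locally uniformly for $|\operatorname{Im}\vp|<2\eta$, and is even and $2\pi$-periodic. It therefore defines a holomorphic function of $p\in\cE_{2\eta}$. Each factor has modulus $1$ when $|\operatorname{Im}\vp|=\eta$. The only zeros are double zeros at $\vp\in2\pi\Z$, which give one simple zero at $p=0$. By the argument principle, each value in the disc is taken exactly once in $\cE_\eta$. The other statements follow by taking $\vp\in[0,\pi]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:principle}]
Consider the polynomial $f_F(p):=\sum_kF^{(k)}p^k$, which satisfies $f_F(1)=F_{[n]}$. For $p\in[0,1]$, let $S$ contain each index independently with probability $p$. The event $T\subset S$ has probability $p^{|T|}$, so by~\eqref{eq:mobius}, $f_F(p)$ is the expectation of $F_S$.

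If $Q$ has body order at most $j$, then $f_Q$ has degree at most $j$ and is bounded by $\|Q\|_\infty$ on $[0,1]$. In the variable $\vp$ it is a trigonometric polynomial of degree at most $j$. The maximum principle, applied to $e^{\pm ij\vp}f_Q$ as a polynomial in $e^{\pm i\vp}$, gives Bernstein's bound $\|f_Q(p)\|\le e^{j|\operatorname{Im}\vp|}\|Q\|_\infty$. Summing over a decomposition of $F$, we obtain
\begin{align}\label{eq:ellipse}
\|f_F(p)\|\le N_\eta(F)\qquad\text{for all }p\in\cE_\eta .
\end{align}

Let $\Psi=B_\eta^{-1}$ and write $f_F(\Psi(\xi))=\sum_jc_j\xi^j$. Then $c_j=\sum_{k\le j}\psi_{k,j}F^{(k)}$ and $F_{[n]}=\sum_jc_jr^j$. By~\eqref{eq:weights},
\begin{align*}
F_{[n]}-\Sm F=\sum_{j>m}c_jr^j+\sum_{j\le m}c_jr^{2m+2-j}=r^{m+1}\sum_{j\ge0}c_j\,r^{|j-m-1|}.
\end{align*}
The last sum is the Poisson integral at the point $r$ of $\xi^{-m-1}f_F(\Psi(\xi))$ on the unit circle. By~\eqref{eq:ellipse}, its norm is at most $N_\eta(F)$.
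\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof_main}

We expand resolvents in Chebyshev polynomials, as in~\cite{DMS}. For $0<\alpha<\beta$ set
\begin{align*}
q:=\frac{\beta-\alpha}{\beta+\alpha}=e^{-2\artanh(\alpha/\beta)},\qquad y(t):=\frac{\alpha^2+\beta^2-2t}{\beta^2-\alpha^2}.
\end{align*}
For $t\in[\alpha^2,\beta^2]$ we have $|y(t)|\le1$ and $t=\frac14(\alpha+\beta)^2(1-2qy(t)+q^2)$. The generating functions of the Chebyshev polynomials $\mathsf T_j$ and of the Legendre polynomials $\mathsf L_j$ give
\begin{align}\label{eq:series}
t^{-1}=\frac1{\alpha\beta}\Big(1+2\sum_{j\ge1}q^j\,\mathsf T_j(y(t))\Big),\qquad
t^{-1/2}=\frac2{\alpha+\beta}\sum_{j\ge0}q^j\,\mathsf L_j(y(t)).
\end{align}
Both $\mathsf T_j$ and $\mathsf L_j$ are bounded by $1$ on $[-1,1]$.

For $|z|=\mu$, define the bounded operators
\begin{align*}
J_S:=(H_S+\mu)^{1/2}A^{-1/2},\qquad
M_S(z):=A^{-1/2}(z-H_S)A^{-1/2}=J_S^*\,\frac{z-H_S}{H_S+\mu}\,J_S .
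\end{align*}
Assumption~\ref{as:main}(ii) gives $\|J_S^{\pm1}\|\le\sqrt\kappa$. For $\lambda\in\sigma(H_S)\subset[0,\infty)$, (iii) gives
\begin{align*}
\gamma\le\frac{|\mu-\lambda|}{\lambda+\mu}\le\frac{|z-\lambda|}{\lambda+\mu}\le1 .
\end{align*}
Hence $M=M_S(z)$ is invertible, and $\alpha^2\le MM^*\le\beta^2$ with $\alpha=\gamma/\kappa$ and $\beta=\kappa$. For these values, $q=e^{-2d\eta_0}$.

We insert the first series of~\eqref{eq:series} into $M^{-1}=M^*(MM^*)^{-1}$. The $j$th term has norm at most $2q^j/\alpha$, and by (i) its body order is at most $(2j+1)d$. We integrate term by term in
\begin{align*}
A^{1/2}P_SA^{1/2}=\frac1{2\pi i}\oint_{|z|=\mu}M_S(z)^{-1}\dd z,
\end{align*}
and in the same formula for $H_SP_S$, which has an extra factor $z$. With $N_\eta$ taken for the norm $\|\cdot\|_e$, this yields
\begin{align}\label{eq:NP}
N_\eta(P)\le C\mu,\qquad N_\eta(HP)\le C\mu^2,\qquad C:=\frac{2\kappa}{\gamma}\,\frac{e^{d\eta}}{1-e^{-2d(\eta_0-\eta)}} .
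\end{align}
Proposition~\ref{prop:principle} now gives~\eqref{eq:main}.

For the energy, write $E_S=\Tr\big((H_SP_S)P_S^{s-1}\big)$. H\"older's inequality in Schatten classes gives
\begin{align*}
|\Tr(X_1\cdots X_s)|\le\Tr(A^{-s})\,\|X_1\|_e\cdots\|X_s\|_e .
\end{align*}
By~\eqref{eq:product} and~\eqref{eq:NP}, $N_\eta(E)\le\mu(C\mu)^s\Tr A^{-s}$, and~\eqref{eq:energy} follows. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{sub:proof_optimal}

Here $c$ and $C$ denote positive constants which depend only on $a$ and $b$, and $q:=(b-a)/(b+a)=e^{-2\eta_*}$. Since $\log r$ is smooth on $(0,\infty)$,
\begin{align}\label{eq:lip}
c\,r_*^m\le r(\eta)^{m+1}\le C\,r_*^m\qquad\text{for }\ \tfrac m{m+1}\eta_*\le\eta\le\eta_*+\tfrac1m .
\end{align}

\subsubsection{Upper bound}

We have $P_S=\frac12\big(1-H_S(H_S^2)^{-1/2}\big)$. In the second series of~\eqref{eq:series} with $(\alpha,\beta)=(a,b)$, the $j$th term contributes an operator of norm at most $q^j$ and body order at most $2j+1$. Together with~\eqref{eq:product} for $e$, this gives
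\begin{align}\label{eq:sharpN}
N_\eta(P)+N_\eta(e)\le\frac C{\eta_*-\eta}\qquad\text{for }0<\eta<\eta_* .
\end{align}
Part (i) follows from Proposition~\ref{prop:principle} and~\eqref{eq:lip}.

\subsubsection{Extremal families}

We use a product of two reflections, as in Grover's search algorithm. Take Hermitian matrices with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}$, and set
\begin{align*}
v_S:=\frac1{\sqrt n}\Big(\sum_{i\notin S}\Gamma_i-\sum_{i\in S}\Gamma_i\Big),\qquad U_S:=v_\emptyset v_S .
\end{align*}
Define $\vp_S\in[0,\pi]$ by $\sin^2(\vp_S/2)=|S|/n$. Since $v_S^2=1$, the matrix $U_S$ is unitary. It has body order one and satisfies $U_S+U_S^*=2\cos\vp_S$. Its eigenvalues are therefore $e^{\pm i\vp_S}$, with equal multiplicities because $v_\emptyset U_Sv_\emptyset=U_S^*$.

With the Pauli matrices $\mathsf X$ and $\mathsf Z$, define for $\theta\in\R$ and $0\le\delta\le\tau$,
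\begin{align*}
H_S^{\theta,\delta}:=a\,\mathsf Z\otimes1+\mathsf X\otimes Y_S,\qquad
Y_S:=\frac{\tau-\delta}2\big(e^{-i\theta}U_S+e^{i\theta}U_S^*\big)+\delta .
\end{align*}
The square of this matrix is $1\otimes(a^2+Y_S^2)$, and $\|Y_S\|\le\tau$. The family thus belongs to $\fH_n$. Put
\begin{align*}
\chi_\delta(t):=\sqrt{a^2+((\tau-\delta)\cos t+\delta)^2},\qquad
\langle u\rangle_S^\theta:=\tfrac12\big(u(\theta+\vp_S)+u(\theta-\vp_S)\big).
\end{align*}
From $P=\frac12(1-H/|H|)$ we obtain
\begin{align}\label{eq:obs}
e_S^{\theta,\delta}=-\tfrac12\langle\chi_\delta\rangle_S^\theta,\qquad
\tr(\mathsf ZP_S^{\theta,0})=-\tfrac a2\langle1/\chi_0\rangle_S^\theta,\qquad
\tr(\mathsf XP_S^{\theta,0})=-\tfrac\tau2\langle\cos/\chi_0\rangle_S^\theta .
\end{align}
For an even periodic function $u$ with Fourier coefficients $\widehat u(j)$,
\begin{align}\label{eq:average}
\int_0^{2\pi}\langle u\rangle_S^\theta\,\cos(j\theta)\,\frac{\mathrm d\theta}{2\pi}=\widehat u(j)\cos(j\vp_S).
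\end{align}

\begin{lemma}[Fourier coefficients]\label{lem:fourier}
Let $j\ge0$, and let $u=1/\chi_0$ if $j$ is even and $u=\cos/\chi_0$ if $j$ is odd. Then $|\widehat u(j)|\ge c(1+j)^{-1/2}e^{-j\eta_*}$. Moreover, for each $j\ge1$ there is $\delta_j\in[0,\tau]$ with $|\widehat{\chi_{\delta_j}}(j)|\ge c\,j^{-3}e^{-j\eta_*}$.
\end{lemma}

\begin{proof}
We start from
\begin{align}\label{eq:factor}
\chi_0(t)^2=\tfrac14(a+b)^2(1+qe^{2it})(1+qe^{-2it}).
\end{align}
Let $\pi_k:=4^{-k}\binom{2k}k$ and $\beta_l:=\sum_{k\ge0}\pi_k\pi_{k+l}q^{2k+l}$. The sequence $\pi_k$ decreases and $\pi_k\ge\frac12(1+k)^{-1/2}$. Hence $\beta_{l+1}\le q\beta_l$ and $\beta_l\ge\frac12(1+l)^{-1/2}q^l$. The binomial series gives $\widehat{1/\chi_0}(2l)=2(-1)^l\beta_l/(a+b)$. Multiplying by $\cos t$, and using $\chi_0'=-\tau^2\sin(2t)/(2\chi_0)$, we find
\begin{align*}
\big|\widehat{\cos/\chi_0}(2l+1)\big|=\frac{\beta_l-\beta_{l+1}}{a+b}\quad(l\ge0),\qquad
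|\widehat{\chi_0}(2l)|=\frac{(b-a)(\beta_{l-1}-\beta_{l+1})}{4l}\quad(l\ge1).
\end{align*}
This proves the first claim, and the second one for even $j$ with $\delta_j=0$.

Let $j$ be odd. On the strip $|\operatorname{Im}t|\le\frac j{j+1}\eta_*$, \eqref{eq:factor} shows that $\chi_0$ is holomorphic and $|\chi_0^2|\ge c/j$. On the same strip, $|\chi_\delta^2-\chi_0^2|\le C|\delta|$ for complex $|\delta|\le1$. So $\chi_\delta=\chi_0(\chi_\delta^2/\chi_0^2)^{1/2}$ is holomorphic, periodic and uniformly bounded there for $|\delta|\le c_1/j$, with $c_1$ small. Shifting the contour gives $|\widehat{\chi_\delta}(j)|\le Ce^{-j\eta_*}$ for these $\delta$.

The functions $\chi_0$ and $\cos^2/\chi_0$ are $\pi$-periodic, so their $j$th coefficients vanish. Also $\partial_\delta\chi_\delta|_{\delta=0}=\tau(\cos-\cos^2)/\chi_0$. Cauchy's estimate in $\delta$ and the first claim then yield
\begin{align*}
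|\widehat{\chi_\delta}(j)|\ge\big(c\,j^{-1/2}\delta-Cj^2\delta^2\big)e^{-j\eta_*}\qquad\text{for }0\le\delta\le c_1/(2j).
\end{align*}
We take $\delta_j=c_2j^{-5/2}$ with $c_2$ small.
\end{proof}

\subsubsection{A function which vanishes on small subsystems}

Let $\eta':=\eta_*+1/m$ and $B:=B_{\eta'}$, and consider the Blaschke product
\begin{align*}
g(p):=\prod_{k=0}^m\frac{B(p)-B(k/n)}{1-B(k/n)B(p)} .
\end{align*}
It is real on $[0,1]$ and bounded by $1$ on $\cE_{\eta'}$. Hence
\begin{align}\label{eq:g}
g(|S|/n)=\sum_{j\ge0}g_j\cos(j\vp_S),\qquad g_j\in\R,\qquad|g_j|\le2e^{-j\eta_*}e^{-j/m},
\end{align}
and this quantity vanishes for $|S|\le m$. The Schwarz lemma, on a disc around $0$ contained in $\cE_{\eta_*}$, gives $0\le B(k/n)\le Ck/n$. For $n\ge Cm^2$ with $C$ large, \eqref{eq:lip} then gives
\begin{align}\label{eq:g1}
g(1)\ge\prod_{k=0}^m\big(r(\eta')-B(k/n)\big)\ge\tfrac12\,r(\eta')^{m+1}\ge c\,r_*^m .
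\end{align}

\subsubsection{Lower bound for density matrices}

Given coefficients $\alpha_S$, set
\begin{align*}
\ell(F):=F_{[n]}-\sum_{|S|\le m}\alpha_SF_S,\qquad\varepsilon:=\sup_\theta\|\ell(P^{\theta,0})\| .
\end{align*}
By~\eqref{eq:obs}, \eqref{eq:average} and Lemma~\ref{lem:fourier}, applying $\ell$ to $S\mapsto\cos(j\vp_S)$ gives a number of modulus at most $C(1+j)^{1/2}e^{j\eta_*}\varepsilon$. Applying $\ell$ to~\eqref{eq:g} therefore gives $g(1)\le Cm^{3/2}\varepsilon$. By~\eqref{eq:g1}, $\varepsilon\ge cm^{-3/2}r_*^m$ for every choice of coefficients.

The continuous functions $\theta\mapsto P_S^{\theta,0}$ span a finite-dimensional space, whose unit sphere is equicontinuous. So there is a finite set of angles on which every element of this space reaches half of its supremum norm. The direct sum of the corresponding families proves (ii).

\subsubsection{Lower bound for energies}

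Let $\cK$ be the closure of the set of vectors $(e_S)_{S\subset[n]}$ produced by $\fH_n$. It is compact. It is also convex, since direct sums realize all rational convex combinations. Thus $\cK-\cK$ is compact, convex and symmetric.

For $j\ge1$, the averages of $e^{\theta,\delta_j}$ against the probability measures $(1\pm\cos j\theta)\dd\theta/2\pi$ belong to $\cK$. By~\eqref{eq:average}, their difference is $-\widehat{\chi_{\delta_j}}(j)\cos(j\vp_S)$. For $j=0$ we compare the constant families $a\mathsf Z$ and $b\mathsf Z$. By Lemma~\ref{lem:fourier}, $\cK-\cK$ contains
\begin{align*}
S\mapsto c\,(1+j)^{-3}e^{-j\eta_*}\cos(j\vp_S)\qquad\text{for every }j\ge0 .
\end{align*}
Since $\sum_j(1+j)^3e^{-j/m}\le Cm^4$, \eqref{eq:g} shows that it also contains $S\mapsto cm^{-4}g(|S|/n)$.

Two points of $\cK$ therefore agree for all $|S|\le m$ and differ by at least $cm^{-4}r_*^m$ at $S=[n]$. Any $\Phi$ errs by at least half of this amount at one of them. If $\Phi$ is continuous, it errs by at least a third of it on a nearby point produced by $\fH_n$. This proves (iii). \qed

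\subsection{Proof of Proposition~\ref{prop:plain}}

Since $\cosh\eta_*=b/\tau$, the largest disc around $0$ in $\cE_{\eta_*}$ has radius $p_*:=(b-\tau)/(2\tau)$. By~\eqref{eq:ellipse}, \eqref{eq:sharpN} and Cauchy's estimate, $\|P^{(k)}\|+|e^{(k)}|\le C_R R^{-k}$ for each $R<p_*$, uniformly over all families. We sum these bounds over $k>m$ if $p_*>1$, and over $k\le m$ otherwise. In both cases $\limsup t_m^{1/m}\le1/p_*$.

For the converse take $\theta=\pi/2$ and $\delta=0$. By~\eqref{eq:obs}, $e_S$ and $\tr(\mathsf ZP_S)$ are nonzero multiples of $\phi_+(|S|/n)$ and $\phi_-(|S|/n)$, where
\begin{align*}
\phi_\pm(p):=\big(a^2+4\tau^2p(1-p)\big)^{\pm1/2}.
\end{align*}
The $k$-body term of $\phi_\pm(|S|/n)$ is $\binom nk$ times the $k$th forward difference of $\phi_\pm$ at $0$ with step $1/n$. As $n\to\infty$, it tends to the $k$th Taylor coefficient of $\phi_\pm$. The branch points of $\phi_\pm$ are $-p_*$ and $1+p_*$, so the radius of convergence is $p_*$. A $k$-body term is the difference of two consecutive truncation errors, hence $\limsup t_m^{1/m}\ge1/p_*$. Finally, $p_*>1$ is equivalent to $b>3\tau$, that is to $a/b>2\sqrt2/3$. \qed

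\subsection{Proof of Proposition~\ref{prop:short}}

Body orders now refer to the merged fragments, and we may assume $L\ge2$. Take smooth real functions $\theta_Q$, indexed by the cubes and supported in the open concentric cubes of side $2L$, with
\begin{align*}
\sum_Q\theta_Q^2=1,\qquad|\nabla\theta_Q|+|\Delta\theta_Q|\le C/L .
\end{align*}
Given a subsystem with Hamiltonian $H$, let $H_Q$ keep only its fragments in the $3^D$ cubes around $Q$. Then $\theta_QH=\theta_QH_Q$. For $|z|=\mu$, the resolvent $R_Q:=(z-H_Q)^{-1}$ has body order at most $3^D$. It satisfies $\|R_Q\|\le1/a$ and $\|\nabla R_Q\|^2\le\|R_Q^*H_QR_Q\|\le2B/a^2$. Define
\begin{align*}
\mathbb L:=\sum_Q\theta_QR_Q\theta_Q,\qquad K:=\sum_Q(2\nabla\theta_Q\cdot\nabla+\Delta\theta_Q)R_Q\theta_Q .
\end{align*}
The supports have bounded overlap, so these sums converge strongly, with $\|\mathbb L\|\le1/a$ and $\|K\|\le C/(aL)$. Both have body order at most $3^D$, and $(z-H)\mathbb L=1+K$.

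Take $\eta$ with $\cosh\eta=5$, and $L\ge C/a$ with $C$ so large that $e^{3^D\eta}\|K\|\le1/2$. Integrating $(z-H)^{-1}=\sum_j\mathbb L(-K)^j$ over $|z|=\mu$ gives $N_\eta(P)\le C/a$. The ellipse $\cE_\eta$ contains the disc $|p|<2$, so~\eqref{eq:ellipse} gives $\|P^{(k)}\|\le Ca^{-1}2^{-k}$. We conclude by summing over $k>m$. \qed

\subsection{Proof of Theorem~\ref{thm:scf}}

We cannot switch the fragments on continuously, because the gap may close. Instead we fix $S$ and deform the occupation function to a constant. All constants below are independent of $S$, $n$ and $\Lambda$. By~\eqref{eq:local}, $h_S$ and $W$ are uniformly bounded on $\ell^2$ and on $\ell^\infty$.

\subsubsection{Deformation}

Define
\begin{align}\label{eq:fzeta}
f_\zeta(H):=\frac12-\frac\zeta\pi\int_0^1H\big(t^2\zeta^2H^2+(1-t\zeta)^2\big)^{-1}\dd t .
\end{align}
For real $x$ and $0\le\zeta<1$, we have $f_\zeta(x)=\frac12-\frac1\pi\arctan\frac{\zeta x}{1-\zeta}$. For $x\ne0$ we have $f_1(x)=\mathbf 1_{x<0}$. These functions are nonincreasing, with values in $[0,1]$. We study the equation
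\begin{align}\label{eq:def}
u-W\rho\big(f_\zeta(h_S+u)\big)=0,\qquad u\in\ell^\infty(\Lambda).
\end{align}
Its real solutions with $\zeta\in[0,1]$ are uniformly bounded in $\ell^\infty$. Call such a solution $(\zeta_0,u_0)$ \emph{$c_0$-regular} if $H:=h_S+u_0$ satisfies $s^2H^2+(1-s)^2\ge c_0$ for all $s\in[0,\zeta_0]$. In that case, by a Neumann series, $f_\zeta(h_S+u)$ is holomorphic and bounded on a complex ball around $(\zeta_0,u_0)$ in $\C\times\ell^\infty$. The radius and the bound are uniform for fixed $c_0>0$.

\subsubsection{Invertibility of the Jacobian}

At a $c_0$-regular solution, the derivative of~\eqref{eq:def} in $u$ is $1+W\chi$, where $\chi v:=-\rho(Df_{\zeta_0}(H)[v])$. In an eigenbasis $(\lambda_i,\phi_i)$ of $H$,
\begin{align*}
\langle v,\chi v\rangle=-\sum_{i,j}\frac{f_{\zeta_0}(\lambda_i)-f_{\zeta_0}(\lambda_j)}{\lambda_i-\lambda_j}\,|\langle\phi_i,v\phi_j\rangle|^2\ge0,
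\end{align*}
where the quotient is a derivative if $\lambda_i=\lambda_j$.

Call a matrix localized if its entries are bounded by $Ce^{-c|x-y|}$ with uniform constants. Products of localized matrices are localized. So is the inverse of a localized matrix $M$, if $\|M^{-1}\|$ is uniformly bounded on $\ell^2$ (see~\cite{Jaffard}). Indeed, by Schur's test, conjugating $M$ by $e^{c'|\cdot-y|}$ changes it by $O(c')$ in norm. For small $c'$ this gives $e^{c'|x-y|}|M^{-1}(x,y)|\le2\|M^{-1}\|$.

It follows that $(s^2H^2+(1-s)^2)^{-1}$ is localized for $s\in[0,\zeta_0]$. Differentiating~\eqref{eq:fzeta} expresses $Df_{\zeta_0}(H)[v]$ as an integral of three terms $XvY$ with $X$ and $Y$ localized. Each contributes $-X(x,y)Y(y,x)$ to $\chi(x,y)$, so $\chi$ is localized. Since $W,\chi\ge0$, the identity
\begin{align*}
(1+W\chi)^{-1}=1-W^{1/2}\big(1+W^{1/2}\chi W^{1/2}\big)^{-1}W^{1/2}\chi
\end{align*}
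bounds the inverse on $\ell^2$ by $1+\|W\|\,\|\chi\|$. Thus $(1+W\chi)^{-1}$ is localized, and in particular uniformly bounded on $\ell^\infty$.

\subsubsection{Continuation}

By the implicit function theorem, every $c_0$-regular solution extends to a locally unique holomorphic solution $u(\zeta)$ on a disc around $\zeta_0$. The radius is uniform for fixed $c_0$. On this disc $u(\zeta)$ is real for real $\zeta$, and $P(\zeta):=f_\zeta(h_S+u(\zeta))$ is uniformly bounded.

By the gap assumption, $(1,u_S)$ is regular with $c_0=a^2/(1+a^2)$. This gives a solution for $|\zeta-1|<\delta$, with a uniform $\delta\in(0,1)$. Every real solution with $0\le\zeta_0\le1-\delta/2$ is regular with $c_0=\delta^2/4$, whatever the spectrum of $H$. We can therefore continue the solution down to $\zeta=0$ in steps of uniform length.

Around each point of $[0,1]$, $P(\zeta)$ extends to a disc of uniform radius. Two overlapping discs share a subinterval of $[0,1]$, so the extensions agree. Hence $P(\zeta)$ is holomorphic and bounded by $C$ on $\cE_{\eta_1}$ for a uniform $\eta_1>0$, and $P(1)=P_S$.

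\subsubsection{Body order of the Taylor coefficients}

Near $\zeta=0$, we have $f_\zeta(x)=\frac12+\sum_{j\ge1}\zeta^jp_j(x)$, where $p_j$ is a polynomial of degree at most $j$. Write $P(\zeta)=\sum_k\zeta^kP_k$ and $u(\zeta)=\sum_k\zeta^ku_k$. Then $P_0=1/2$ and $u_k=W\rho(P_k)$.

For $k\ge1$, the matrix $P_k$ is a linear combination, over $1\le j\le k$, of products of at most $j$ factors. Each factor is $h_S$ or some $u_i$, and the indices $i$ sum to $k-j$. By induction, $P_k$ and $u_k$ are polynomials of degree at most $k$ in the entries of $h_S$, with coefficients independent of $S$. They have body order at most $dk$.

Finally, write $P(B_{\eta_1}^{-1}(\xi))=\sum_jc_j\xi^j$. Each $c_j$ is a fixed linear combination of $P_0,\dots,P_j$, so it has body order at most $dj$. Cauchy's estimate gives $\|c_j\|\le C$, and $P_S=\sum_jc_jr(\eta_1)^j$. If $e^{d\eta}r(\eta_1)<1$, we obtain
\begin{align*}
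N_\eta(P)\le\frac C{1-e^{d\eta}r(\eta_1)} .
\end{align*}
Then~\eqref{eq:product} gives $N_\eta(E)\le C|\Lambda|$, and Proposition~\ref{prop:principle} concludes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:fci}}

Let $\cH$ be the space of antisymmetric wavefunctions built from all the orbitals, and compress $H$ to it. Let $H^0$ be the one-body operator on $\cH$ associated with $\langle\cdot,\cdot\rangle_*$. It is diagonal on Slater determinants, and its form is equivalent to the squared $H^1$ norm. By Hardy's inequality the same equivalence holds for $H$ after adding a constant $c_H$, which we include in $H$, $E_S$ and $\lambda_2$. The equivalence constants depend only on $H$ and $\langle\cdot,\cdot\rangle_*$.

Let $\Pi_S$ project onto the determinants whose additional orbitals all belong to $S$. It commutes with $H^0$ and has body order at most $N$. Define
\begin{align*}
H_S:=\Pi_SH\Pi_S+(1-\Pi_S)(H^0+\lambda_2).
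\end{align*}
By the min-max principle, the lowest eigenvalue of $H_S$ is $E_S\le E_\emptyset\le\lambda_2-2a$, and all others are at least $\lambda_2$. So Assumption~\ref{as:main} holds with $d=2N$, $\mu=\lambda_2-a$, and $\kappa$ independent of the orbitals.

Let $\phi$ be a normalized minimizer for $E_\emptyset$, and set $F_S:=1-\langle\phi,P_S\phi\rangle$. From $E_\emptyset=\langle\phi,H_S\phi\rangle\ge\lambda_2F_S$ we get $0\le F_S\le\vartheta:=1-2a/\lambda_2<1$. Since $P_S$ has rank one,
\begin{align}\label{eq:quotient}
E_S=\langle\phi,H_SP_S\phi\rangle\sum_{l\ge0}F_S^{\,l} .
\end{align}
By~\eqref{eq:NP}, there are uniform $\eta_1,C>0$ such that $N_{\eta_1}(\langle\phi,HP\phi\rangle)\le C$, and such that $F=\sum_jQ_j$ with $Q_j$ of body order at most $j$ and $\sum_je^{\eta_1j}\|Q_j\|_\infty\le C$. We group the terms $j\le J$ into a single one. For $\eta\le\eta_1/2$ this gives
\begin{align*}
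N_\eta(F)\le e^{\eta J}\big(\vartheta+Ce^{-\eta_1J}\big)+Ce^{-\eta_1J/2}.
\end{align*}
Choosing $J$ large and then $\eta$ small, we obtain $N_\eta(F)\le(1+\vartheta)/2$. By~\eqref{eq:product} and~\eqref{eq:quotient}, $N_\eta(E)$ is uniformly bounded. Removing the shift changes it by at most $|c_H|$, and Proposition~\ref{prop:principle} applies. \qed

\section{Conclusion}

Multipoint approximation of density matrices does not require nearby reference Hamiltonians, nor a gap on their convex hull. Under Assumption~\ref{as:main}, the subsystems with at most $m$ fragments determine the density matrix of the whole system up to an error exponentially small in $m$, uniformly in its size. For additive matrix families with spectra in $[-b,-a]\cup[a,b]$, the weights~\eqref{eq:weights} attain the best possible worst-case rate.

Our bounds concern exact data. As in the standard expansion, errors in the subsystem solutions can be amplified by a factor of order $n^m$. We have not treated unscreened Coulomb interactions in the self-consistent model, nor correlated electrons uniformly in their number.

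\begin{thebibliography}{99}

\bibitem{Barvinok} A.~Barvinok, \emph{Combinatorics and Complexity of Partition Functions}, Springer, 2016.

\bibitem{BH} D.~R. Broderick and J.~M. Herbert, \emph{Delocalization error poisons the density-functional many-body expansion}, Chem. Sci., 15 (2024).

\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch and B.~Simon, \emph{Schr\"odinger Operators}, Springer, 1987.

\bibitem{DMS} S.~Demko, W.~F. Moss and P.~W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984).

\bibitem{DML} G.~Duan, C.~Mo and D.~Luo, \emph{Scaling theory for learning low-energy quantum subspaces}, arXiv:2609.33777.

\bibitem{DG} M.~Duerinckx and A.~Gloria, \emph{Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius--Mossotti formulas}, Arch. Ration. Mech. Anal., 220 (2016).

\bibitem{DGS} G.~Dusson, L.~Garrigue and B.~Stamm, \emph{A multipoint perturbation formula for eigenvalue problems}, arXiv:2305.08151.

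\bibitem{ELG} J.~J. Eriksen, F.~Lipparini and J.~Gauss, \emph{Virtual orbital many-body expansions: a possible route towards the full configuration interaction limit}, J. Phys. Chem. Lett., 8 (2017).

\bibitem{GS} L.~Garrigue and B.~Stamm, \emph{On reduced basis methods for eigenvalue problems, and on its coupling with perturbation theory}, arXiv:2408.11924.

\bibitem{HMS} D.~Hankins, J.~W. Moskowitz and F.~H. Stillinger, \emph{Water molecule interactions}, J. Chem. Phys., 53 (1970).

\bibitem{Herbert} J.~M. Herbert, \emph{Fantasy versus reality in fragment-based quantum chemistry}, J. Chem. Phys., 151 (2019).

\bibitem{Hermann} A.~Hermann, R.~P. Krawczyk, M.~Lein, P.~Schwerdtfeger, I.~P. Hamilton and J.~J.~P. Stewart, \emph{Convergence of the many-body expansion of interaction potentials: from van der Waals to covalent and metallic systems}, Phys. Rev. A, 76 (2007).

\bibitem{HN} F.~Hrobat and Y.~Nakatsukasa, \emph{Solving a sequence of eigenvalue problems using snapshot and row subsampling}, arXiv:2610.19326.

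\bibitem{Jaffard} S.~Jaffard, \emph{Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 7 (1990).

\bibitem{Martinez} J.~A. Martinez~B., B.~Rana, X.~Shao, K.~Pernal and M.~Pavanello, \emph{Machine learning the two-electron reduced density matrix in molecules and condensed phases}, arXiv:2603.06882.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, \emph{A survey of optimal recovery}, in Optimal Estimation in Approximation Theory, Plenum, 1977.

\bibitem{MP} M.~Minsky and S.~Papert, \emph{Perceptrons}, MIT Press, 1969.

\bibitem{PMD} \'E.~Polack, A.~Mikhalev, G.~Dusson, B.~Stamm and F.~Lipparini, \emph{An approximation strategy to compute accurate initial density matrices for repeated self-consistent field calculations at different geometries}, Mol. Phys., 118 (2020).

\bibitem{PK} E.~Prodan and W.~Kohn, \emph{Nearsightedness of electronic matter}, Proc. Natl. Acad. Sci. USA, 102 (2005).

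\bibitem{RBS} M.~Rigol, T.~Bryant and R.~R.~P. Singh, \emph{Numerical linked-cluster approach to quantum lattice models}, Phys. Rev. Lett., 97 (2006).

\bibitem{TCO} J.~Thomas, H.~Chen and C.~Ortner, \emph{Body-ordered approximations of atomic properties}, Arch. Ration. Mech. Anal., 246 (2022).

\bibitem{Trefethen} L.~N. Trefethen, \emph{Quantifying the ill-conditioning of analytic continuation}, BIT, 60 (2020).

\end{thebibliography}

\end{document}
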